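\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\alg}{\textsc{WatchSync}}

\title{Fresh Enough Together: Optimal Competitive Model Synchronization
under Shared Refresh Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A server publishes a new model in each of $T$ rounds. Each of $N$ devices pays
for the distance between that model and its cached copy, and refreshing a set
$S$ of devices costs $f(S)$. The model path is arbitrary, every device has its
own distance, and only the current model can be installed. We determine the
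optimal competitive ratio up to constant factors. It is
$\Theta(\log T/\log\log T)$ for every nonzero monotone submodular cost, which
includes multicast on any tree. Over all monotone subadditive costs it is
$\Theta((\log T/\log\log T)^2)$. The upper bounds do not depend on the number
of devices, the network, or the model dimension. They are attained by
deterministic policies, in polynomial time for submodular costs, and the lower
bounds hold for randomized policies.
\end{abstract}

\section{Introduction}

Devices that run cached copies of an evolving model must balance the harm of
outdated decisions against the cost of downloads. In a network, that cost is
shared. One transmission reaches many receivers, and one backbone transfer
serves every device behind a gateway. Whether a refresh is worthwhile for one
device therefore depends on which other devices are refreshed with it.

Wan, Hosseinalipour, Chakareski, and Shi~\cite{wan} measure the harm by the Age
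of Intelligence (AoInt) and give threshold policies that treat each device
separately. For refresh cost $c$ and a known bound $V$ on the total model
variation, they bound the joint cost by $2\sqrt{cTV}$. Such a bound can be far
from what a given path allows. If $c=1$ and the model alternates between two
points at distance $1/T$, the bound is about $2\sqrt T$, whereas never
refreshing costs at most $1$. They leave the coordination of several devices as
future work. We ask how close a coordinated causal policy can come to the best
schedule in hindsight, on every path.

Two lines of work cover parts of this question. Online tracking~\cite{yi,bs}
considers one receiver, and the closest model is that of Bienkowski and
Schmid~\cite{bs}, who charge for both updates and errors of an integer-valued
signal. Usami~\cite{usami} shows that, under a hard error limit, allowing only
the current value to be sent rules out a horizon-independent ratio. Online
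aggregation~\cite{mla} considers shared costs, but for requests that disappear
once served. When waiting costs are announced on arrival, the best published
ratios on trees are linear in the depth~\cite{ahmadian} or logarithmic in the
size~\cite{at}. Announced non-monotone penalties are studied in~\cite{iluz}.
When waiting costs are seen only as they accrue, the ratio is $\Omega(\sqrt N)$
already on trees~\cite{le}, and $O(\sqrt{N\log N})$ is known for subadditive
costs~\cite{ezra}. Model staleness is also seen only as it accrues. Moreover, a
refresh can do lasting harm, because it may overwrite a good copy with a
transient one.

We make three contributions. First, for submodular costs we give a
deterministic polynomial-time policy with ratio $O(\log T/\log\log T)$. This
order is optimal even for a single device, so coordinating any number of
devices loses only a constant factor. Second, for arbitrary subadditive costs,
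a variant of the policy has ratio $O((\log T/\log\log T)^2)$. Third, we show
that the square is necessary.

The policy revisits each device it selects at geometrically growing time
scales, and it installs a model only if that model agrees with the recent past.
Sweeps at geometric scales are used for service on a line in~\cite{line}, and
submodularity is exploited across time scales for offline replenishment
in~\cite{bo}. Our treatment of transient models uses the covering argument
behind the Hardy--Littlewood maximal inequality. The single-device lower bound
adapts the nested construction of Fotakis~\cite{fotakis}.

\section{Problem Formulation and Competitive Ratio}

There are devices $[N]=\{1,\dots,N\}$ and rounds $1,\dots,T$, where $T\ge16$ is
known. In round $t$ the server publishes $\theta_t$, and the policy then
chooses a set $S_t$ of devices that install $\theta_t$. Let $x_i(t)$ be the
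model held by device $i$ after this step, with $x_i(0)=\theta_1$. All intervals
below are intervals of rounds.

\begin{assumption}
Each device $i$ has a pseudometric $d_i$ on models, which the policy can
evaluate on published models. The cost $f:2^{[N]}\to\mathbb R_{\ge0}$ is
monotone and subadditive, with $f(\emptyset)=0$.
\end{assumption}

The absolute AoInt of~\cite{wan} is a pseudometric, since it has the form
$|v_i(\theta)-v_i(\theta')|$ for the optimal expected utility $v_i$. So are the
mean total variation distance between predictions, a scaled parameter norm, and
the accumulated certificate $\sum_{s<\ell\le t}q_{i,\ell}$ of~\cite{wan}
between versions $s$ and $t$.

Write $f(A\mid B)=f(A\cup B)-f(B)$. The cost is \emph{submodular} if
$f(A\mid B)$ never increases when $B$ grows. Examples are additive costs, a
flat broadcast fee, and the weight of the subtree connecting $S$ to the server
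in a fixed tree. Minimum Steiner tree cost in a general network is subadditive,
as is the number of multicast groups needed to cover $S$.

\begin{definition}[Joint cost and competitive ratio]
A schedule has refresh cost $F$, staleness $R$, and joint cost $J$, where
\[
F=\sum_t f(S_t),\qquad R=\sum_{t,i}d_i(\theta_t,x_i(t)),\qquad J=F+R .
\]
A causal policy has ratio $c$ if, on every path fixed in advance, its expected
joint cost is at most $c$ times the least joint cost of any schedule.
\end{definition}

Put $\Lambda(T)=\log T/\log\log T$, with logarithms in base $2$. Our upper
bounds hold against a stronger benchmark, which may install an \emph{arbitrary}
model on each device it refreshes. We write $P_t$ for its refresh sets,
$o_i(t)$ for its cached models, and $F^*,R^*,J^*$ for its costs. It also starts
from $o_i(0)=\theta_1$. Our lower bounds use only ordinary schedules.

\section{Algorithm Design}

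\subsection{Watch-Set Synchronization}

Let $b_0$ be a sufficiently large absolute constant, and let $b$ be the least
power of two with $b\ge\max\{b_0,(\log T)^{1/11}\}$. Set
\[
n_k=b^k,\qquad \eta=b^{-3},\qquad \lambda=b^8 .
\]
The \emph{levels} are the integers $k\ge0$ with $n_k\le T$. Their number $K$
satisfies $K=O(\Lambda(T))$ and $K\le2b^{11}$. A \emph{checkpoint} is a pair
$(k,t)$ in which round $t$ is a multiple of $n_k$. Its \emph{period} is
$(t-n_k,t]$.

\paragraph{Opening a checkpoint.}
The \emph{evidence} $w_i$ of device $i$ is zero if $i$ has already been
refreshed during the period. Otherwise it is the sum of $d_i(\theta_s,x_i)$
over the rounds $s$ of the period, where $x_i$ is the cached model. Write
$w(A)=\sum_{i\in A}w_i$.

The \emph{watch set} $W_{k,t}$ consists of the devices flagged at checkpoints
$(k',t')$ with $k'<k$ and $t-5n_k<t'\le t$. The policy \emph{flags} a set
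\[
A_{k,t}\in\operatorname*{arg\,max}_{A\subseteq[N]\setminus W_{k,t}}
\bigl(w(A)-\lambda\,p(A)\bigr),\qquad
p(A)=\begin{cases}
f(A\mid W_{k,t})&\text{in the submodular variant},\\
f(A)&\text{in the subadditive variant}.
\end{cases}
\]
The \emph{batch} of the checkpoint is $B_{k,t}=W_{k,t}\cup A_{k,t}$.

\paragraph{Delivering a batch.}
A level-$0$ batch is refreshed immediately. For $k\ge1$, put $n=n_k$ and
$q=n/b^4$, and consider a round $s\in(t,t+n]$. A device $i\in B_{k,t}$ is
\begin{itemize}
\item \emph{ready} if, for every $1\le m\le n$, at least half of the rounds
$s'\in(s-m,s]$ satisfy $d_i(\theta_{s'},\theta_s)\le\eta w_i/n$;
\item \emph{live} if it has not been refreshed since the period began, and it
was unready in fewer than $q$ of the rounds in $(t,s)$.
\end{itemize}
The batch is delivered once, in the first round $s$ in which
\begin{equation}\label{eq:test}
w(\text{live and unready})\le\eta\, w(\text{live and ready}),
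\end{equation}
or in round $t+n$ if this never holds. Delivery refreshes the devices that are
live and ready.

\begin{algorithm}[ht]
\caption{\alg{} in round $s$}
\begin{algorithmic}[1]
\State Observe $\theta_s$, open checkpoint $(0,s)$, and refresh $B_{0,s}$.
\For{$k=1,\dots,K-1$}
\State If a batch $B_{k,t}$ is undelivered, deliver it when \eqref{eq:test}
holds or $s=t+n_k$.
\EndFor
\For{$k=1,\dots,K-1$ such that $n_k$ divides $s$}
\State Open checkpoint $(k,s)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Competitive synchronization]\label{thm:main}
For submodular $f$, the submodular variant of \alg{} satisfies
$J=O(\Lambda(T))\,J^*$ and runs in polynomial time with oracles for $f$ and the
$d_i$. For subadditive $f$, the subadditive variant satisfies
$J=O(\Lambda(T)^2)\,J^*$. The implied constants are absolute.
\end{theorem}

The proof has three steps. We first show that, once a device has been in a
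batch, later batches keep its error small until the benchmark refreshes it. We
then bound the staleness between a benchmark refresh and the next such batch.
Finally, we bound the cost of the batches. To treat both variants together, put
$\Gamma=1$ in the submodular variant and $\Gamma=K$ in the subadditive one.

Two facts are used repeatedly. Comparing $A_{k,t}$ with $A_{k,t}\cup C$ shows
that every set $C$ disjoint from $B_{k,t}$ satisfies
\begin{equation}\label{eq:outside}
w(C)\le\lambda f(C),\qquad\text{and}\qquad
w(C)\le\lambda f(C\mid B_{k,t})\ \text{ in the submodular variant.}
\end{equation}
Also, a member of $B_{k,t}$ was flagged at level at most $k$ during
$(t-5n_k,t]$. Hence
\begin{equation}\label{eq:watch}
B_{k,t}\subseteq B_{k',t'}\qquad
\text{whenever } k'>k \text{ and } t\le t'\le t+4n_{k'} .
\end{equation}

\subsection{Devices That Have Been in a Batch}

Let $k\ge1$ and $t+n_k\le T$. Suppose that $i\in B_{k,t}$ is not refreshed by
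any level during $(t-n_k,t+n_k]$. Call $i$ \emph{noisy} at this checkpoint if
it is unready in at least $q$ rounds of $(t,t+n_k]$, and \emph{missed}
otherwise.

\begin{lemma}[Delivery]\label{lem:delivery}
Summed over checkpoints of positive level, the evidence of the devices refreshed
by the delivery is at most $R$, and the evidence of the missed devices is at
most $2\eta R$.
\end{lemma}

\begin{proof}
The evidence of a refreshed device is staleness incurred by the copy being
replaced. Each copy is replaced once, which proves the first claim.

A missed device is live throughout and unready in the delivery round. This
forces $q>1$, so $q$ is an integer. Checkpoints at which \eqref{eq:test} holds
at delivery contribute at most $\eta R$ in total, by the first claim.

Suppose instead that \eqref{eq:test} fails in all $n$ rounds. Let
$\Phi=\sum_{i\text{ live}}w_i(2q-c_i)$, where $c_i$ counts the earlier unready
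rounds of $i$ after $t$. Then
$q\,w(\text{live})\le\Phi\le2q\,w(\text{live})$. In each round the unready
devices carry at least an $\eta/2$ fraction of the live evidence, so $\Phi$ is
multiplied by at most $1-\eta/(4q)$. Since $\eta n/q=b$, the live evidence in
the last round is at most $2e^{-b/8}w(B_{k,t})$. The evidence at one positive
level sums to at most $R$. These checkpoints therefore contribute at most
$2Ke^{-b/8}R\le\eta R$.
\end{proof}

Define the benchmark's error and the \emph{gap} between the two caches by
\[
e_i(u)=d_i(\theta_u,o_i(u)),\qquad \gamma_i(u)=d_i(x_i(u),o_i(u)).
\]
We compare the gap with a slack that has two parts. Let $E_i(u)$ be the largest
$y$ such that some interval containing $u$ has $e_i\ge y$ on at least a
$1/(16b^5)$ fraction of its rounds. To define $H_i$, start from zero. For each
checkpoint $(k,t)$ with $k\ge1$, add on $(t,t+17n_{k+1}]$ the amount $w_i/n_k$
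if $i$ is missed, and the amount $\eta w_i/n_k$ if the delivery refreshes $i$.
Put
\[
\sigma_i(u)=5E_i(u)/\eta+2H_i(u),
\]
and call round $u$ \emph{covered} for $i$ if $\gamma_i(u)\le\sigma_i(u)$.

We use the following covering fact. If a set $Z$ has density at least $\delta$
in each interval of a family, then the union of the family has size at most
$2|Z|/\delta$. Indeed, a minimal subcover contains no point three times.
Applying this to the sets $\{e_i\ge y\}$ and integrating over $y$ gives
$\sum_uE_i(u)\le32b^5\sum_ue_i(u)$. Lemma~\ref{lem:delivery} gives
$\sum_{i,u}H_i(u)\le51b\eta R$. Therefore
\begin{equation}\label{eq:slack}
\Sigma:=\sum_{i,u}\sigma_i(u)\le160b^8R^*+102R/b^2 .
\end{equation}

A \emph{run} of device $i$ starts in a round $r$ with $i\in P_r$ and lasts
until just before the next such round, or through round $T$. The rounds before
the first benchmark refresh form the \emph{initial run}, for which we set
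$r=-\infty$. The model $o_i$ is constant on each run.

A level-$k$ refresh in round $s$ of a run is \emph{premature} if $s-r+1<n_k$.
Such a refresh has $k\ge1$, and the device was live. It is therefore the
policy's first refresh of that device in the run.

\begin{lemma}[Covered rounds]\label{lem:covered}
Let $u$ lie in a run of $i$ that starts at $r$. Each of the following
conditions implies that $u$ is covered.
\begin{enumerate}
\item[(a)] The copy $x_i(u)$ was installed by level $k$ in a round $s\ge r$,
and $u-s\le16bm$, where $m=\min\{n_k,s-r+1\}$.
\item[(b)] For some checkpoint, $i\in B_{k,t}$, $r\le t-n_k$, $t+n_k\le u$, and
$i$ is not refreshed in $(t-n_k,u]$.
\item[(c)] The copy $x_i(u)$ was installed during the run by a refresh that is
not premature.
\item[(d)] For some checkpoint, $i\in B_{k,t}$, $r\le t-2n_k$, and
$t+n_k\le u$.
\end{enumerate}
\end{lemma}

Conditions (c) and (d) place no upper limit on $u$. This is the purpose of the
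watch sets: as a copy ages, it is checked against longer and longer histories.

\begin{proof}
We omit the index $i$.

(a) By readiness, $\gamma(u)\le\eta w/n_k+e(s')$ for at least half of the
rounds $s'\in(s-m,s]$. For $k=0$ this holds without the first term. These
rounds have density at least $1/(32b+2)$ in $(s-m,u]$. For $k\ge1$ the first
term is included in $H(u)$. Thus $\gamma(u)\le H(u)+E(u)$.

(b) Take such a checkpoint with $k$ largest. Then $k\ge1$, since level-$0$
batches are refreshed at once. Also $u<t+3n_{k+1}$. Otherwise, by
\eqref{eq:watch}, the level-$(k+1)$ checkpoint in $[t+n_{k+1},t+2n_{k+1})$
would satisfy (b).

Write $n=n_k$ and $g=w/n$. The interval $(t-n,u]$ has length at most $4bn$. At
least half of the rounds in the period have staleness at most $2g$, and in
these rounds $e\ge\gamma(u)-2g$. Hence $\gamma(u)\le2g+E(u)$. If the device is
missed, then $g\le H(u)$ and we are done.

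If the device is noisy, let $Z=\{s\in(t-n,t+n]:e(s)>\eta g/2\}$. By the
triangle inequality, each unready round either belongs to $Z$ or ends an
interval in which $Z$ has density above $1/2$. The covering fact gives
$q\le4|Z|$. So $Z$ has density at least $1/(16b^5)$ in $(t-n,u]$, and
$g\le2E(u)/\eta$. It follows that $\gamma(u)\le5E(u)/\eta$.

(c) Let the refresh have level $k$ and occur in round $s$. If
$u-s\le16n_{k+1}$, use (a). Otherwise, by \eqref{eq:watch}, the level-$(k+1)$
checkpoint in $[s+n_{k+1},s+2n_{k+1})$ satisfies (b).

(d) By (b) and (c), we may assume that $x(u)$ was installed prematurely in a
round $s>t-n_k$. Then $m=s-r+1>n_k$. If $u-s\le16bm$, use (a). Otherwise let
$k'$ be least with $n_{k'}\ge m$, so that $k'>k$ and $n_{k'}<bm$. The
level-$k'$ checkpoint $t'\in[s+n_{k'},s+2n_{k'})$ lies in $[t,t+3n_{k'}]$. By
\eqref{eq:watch}, it satisfies (b).
\end{proof}

\subsection{Staleness after a Benchmark Refresh}

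Every round of an initial run is covered, because either its gap is zero or (c)
applies. Now consider a run of $i$ that starts at $r\ge1$, and put
\[
\tau=\min\{t+n_k:\ i\in B_{k,t},\ t\ge r+2n_k\},
\]
with $\min\emptyset=\infty$. By (c) and (d), an uncovered round precedes $\tau$
and uses either the copy held before $r$ or the one premature copy. The rounds
with these two properties form at most two intervals $[s_0,s_1)$, one for each
copy. On each interval the gap has a constant value $\gamma$. Put $D=s_1-r$. If
the copy is premature and $D\le16b(s_0-r+1)$, then the whole interval is
covered by (a). We call the remaining nonempty intervals \emph{exposed}.

The \emph{level} $j$ of an exposed interval is the largest $j$ with
$16n_j\le D$, or $0$ if there is none. Thus $D<16n_{j+1}$. Its
\emph{reference checkpoint} is $(j,t_{r,j})$, where $t_{r,0}=r$ and, for
$j\ge1$, $t_{r,j}$ is the multiple of $n_j$ in $[r+2n_j,r+3n_j)$.

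For a premature copy we have $s_0-r+1<n_j$, and in particular $j\ge1$. In every
case, therefore, the reference period lies inside the interval and contains no
refresh of $i$. Moreover, $i$ is not in the reference batch. For $j=0$ it would
have been refreshed in round $r$, and for $j\ge1$ we would have
$\tau<r+4n_j<s_1$. If $w_i$ is the evidence at the reference checkpoint, then
\begin{equation}\label{eq:ref}
n_j\gamma\le w_i+\sum_{s\text{ in the reference period}}e_i(s).
\end{equation}

We divide the exposed intervals into three types.
\begin{itemize}
\item Type I: $i\in B_{k,t}$ for some checkpoint with $k\le j+2$ and
$|t-r|\le n_{j+2}$.
\item Type II: the interval is not of type I, and $s_1-1$ is the last round of
the run.
\item Type III: all other exposed intervals.
\end{itemize}
Let $X_{\mathrm I}$ and $X_{\mathrm{II}}$ be the sums of $n_j\gamma$ over the
intervals of the first two types.

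\begin{lemma}[Staleness]\label{lem:stale}
We have $X_{\mathrm I}\le3\Gamma\lambda F^*+R^*$. Moreover,
$R=O(\Gamma b^{10})J^*$ and $\Sigma=O(\Gamma\lambda)J^*$.
\end{lemma}

Inequality \eqref{eq:outside} directly bounds the evidence at each level by
$\lambda F^*$. Submodularity makes these charges telescope across levels.

\begin{proof}
\emph{Type I.} Fix $r$. Let $C_j\subseteq P_r$ be the devices whose run from
$r$ has a type-I interval of level $j$. By \eqref{eq:outside}, their reference
evidence is at most $\lambda f(P_r)$. Summing over $j$ gives
$K\lambda f(P_r)$.

In the submodular variant we can do better. By \eqref{eq:watch}, the batch at
$(j,t_{r,j})$ contains $C_{j'}$ for every $j'\le j-3$. The reference evidence
of $C_j$ is therefore at most
\[
\lambda f(C_j\mid C_{j-3}\cup C_{j-6}\cup\cdots).
\]
Within each residue class modulo $3$, these terms telescope to at most
$\lambda f(P_r)$.

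The reference periods of one device are disjoint. Summing \eqref{eq:ref} over
all $r$ thus proves the bound on $X_{\mathrm I}$ in both variants.

\emph{Type II.} As above, the reference evidence at one level is at most
$\lambda F^*$. This suffices for the subadditive variant, and for level $0$ of
the submodular variant.

For the other levels of the submodular variant, set
$P_{T+1}=\bigcup_{r\le T}P_r$, and let $P_r$ be empty outside $[1,T+1]$. Define
\[
U(u,v]=\bigcup_{u<r\le v}P_r,\qquad
a(m)=\frac1m\sum_{u\in\mathbb Z}f(U(u,u+m]).
\]
By subadditivity, $a(1)\le2F^*$ and $a(2m)\le a(m)$.

Fix $j\ge1$ and put $m=16n_{j+1}$. Let $C_{j,t}$ be the devices that have a
type-II interval with reference checkpoint $(j,t)$. Each belongs to both $P_r$
and $P_{r+D}$, where $t-3n_j<r\le t-2n_j$ and $16n_j\le D<m$. Thus, for every
$u\in[t,t+n_j)$, the set $C_{j,t}$ lies in $U(u-m,u]\cap U(u,u+m]$.
Submodularity gives
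\[
f(C_{j,t})\le f(U(u-m,u])+f(U(u,u+m])-f(U(u-m,u+m]).
\]
The right side is nonnegative for every integer $u$. Summing over $u$ yields
\[
n_j\sum_tf(C_{j,t})\le2m\bigl(a(m)-a(2m)\bigr).
\]
Different levels give different powers of two $m$. Hence
$\sum_{j\ge1}\sum_tf(C_{j,t})\le32b\,a(1)\le64bF^*$. By \eqref{eq:outside} and
\eqref{eq:ref}, both variants satisfy
\[
X_{\mathrm{II}}\le65b\Gamma\lambda F^*+R^* .
\]

\emph{Type III.} An interval with $s_1=\tau$ is of type I. So is an interval
ended by a refresh of level at most $j+2$. A type-III interval therefore ends
with a refresh of level $k\ge j+3$ in round $s_1$ of the same run. This refresh
is premature, so each run has at most one such interval.

Let $x$ be the replaced copy, and let $L$ be all the staleness that this copy
incurred. The evidence at the delivering checkpoint is at most $L$. Readiness
with $m=n_k$ gives at least $n_k/4$ earlier rounds in which $x$ was held and the
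model was within $L/n_k$ of $\theta_{s_1}$. Hence
$d_i(x,\theta_{s_1})\le5L/n_k$. Readiness with $m=D+1$ now gives
$\gamma\le6L/n_k+e_i(s)$ for at least half of the rounds $s\in[r,s_1]$. Since
$D\le n_k/b$,
\[
D\gamma\le6L/b+2\sum_{s=r}^{s_1}e_i(s).
\]
These bounds sum to at most $6R/b+2R^*$.

\emph{Total.} Every exposed interval has length at most $D<16bn_j$. By the
triangle inequality,
\[
R\le R^*+\sum_{i,u}\gamma_i(u)
\le3R^*+\Sigma+16b(X_{\mathrm I}+X_{\mathrm{II}})+6R/b .
\]
Substitute \eqref{eq:slack} and move the multiples of $R$ to the left side.
This gives $R=O(\Gamma b^{10})J^*$. Applying \eqref{eq:slack} once more gives
$\Sigma=O(\Gamma b^8)J^*$.
\end{proof}

\subsection{Refresh Cost}

A flag on device $i$ at $(k,t)$ is \emph{late} if the benchmark does not
refresh $i$ during $(t-20n_k,t]$. Let $Y$ be the total evidence of the late
flags.

\begin{lemma}[Late flags]\label{lem:late}
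$Y\le R^*+\Sigma+2X_{\mathrm I}$. In particular, $Y=O(\Gamma\lambda)J^*$.
\end{lemma}

\begin{proof}
Any two periods are nested or disjoint. A device flagged in a period belongs to
the watch set of every period that strictly contains it, and cannot be flagged
there. The periods in which one device is flagged are therefore disjoint.

The evidence of a late flag is at most the sum of $e_i(s)+\gamma_i(s-1)$ over
its period, where $\gamma_i(0)=0$. The terms $e_i$ contribute at most $R^*$ in
total, and the gaps of covered rounds contribute at most $\Sigma$.

It remains to consider an exposed interval $[s_0,s_1)$ of level $j$ that meets
$[t-n_k,t)$ for a late flag on the same device at $(k,t)$. Then
$r\le t-20n_k$ and $D>19n_k$, so $k\le j$. Also $t-r\le D+n_j\le n_{j+2}$, so
the interval is of type I. Finally, $s_1\le\tau\le t+n_k$, which gives
$t-n_k\ge s_1-2n_j$. Late flags thus use only the last $2n_j$ rounds of the
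interval, and these contribute at most $2n_j\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each batch is delivered at most once, so $F\le\sum_{k,t}f(B_{k,t})$.

\emph{Subadditive variant.} Let $Q$ be the devices refreshed by the benchmark
in $(t-20n_k,t]$. Comparing $A_{k,t}$ with $A_{k,t}\cap Q$ gives
\[
f(A_{k,t})\le f(Q)+w(A_{k,t}\setminus Q)/\lambda .
\]
By Lemma~\ref{lem:late}, $\sum_{k,t}f(A_{k,t})\le20KF^*+Y/\lambda=O(K)J^*$.
Each batch is a union of flagged sets, and each flagged set enters at most five
batches per level. Hence $F=O(K^2)J^*$.

\emph{Submodular variant.} Fix $(k,t)$. Let $\mathcal C$ be the smallest family
of checkpoints that contains $(k,t)$ and, with each member, all the checkpoints
that define that member's watch set. Every member has level at most $k$ and
time in $(t-6n_k,t]$. Let $Q$ be the devices refreshed by the benchmark in
$(t-26n_k,t]$. A flag from $\mathcal C$ on a device outside $Q$ is late.

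Start with $Q$, and add the flagged sets of $\mathcal C$ in increasing order of
level. When a set $A$ with watch set $W$ is added, the current union already
contains $W\cup(A\cap Q)$. Its cost therefore rises by at most
\[
f\bigl(A\setminus Q\mid W\cup(A\cap Q)\bigr)\le w(A\setminus Q)/\lambda,
\]
where the inequality compares the maximizer $A$ with $A\cap Q$. The final union
contains $B_{k,t}$. Summing over $t$ gives
\[
\sum_tf(B_{k,t})\le26F^*+6Y/\lambda=O(J^*)
\]
at every level. Hence $F=O(K)J^*$.

With Lemma~\ref{lem:stale}, both variants satisfy
$J=O(\Gamma(K+b^{10}))J^*$, and $K+b^{10}=O(\Lambda(T))$. In the submodular
variant, each flagged set minimizes a submodular function and can be found in
polynomial time~\cite{gls}. All other steps are polynomial in $N$ and $T$.
\end{proof}

\begin{corollary}[Unknown horizon]
Fix $T_0\ge16$. There is a deterministic policy that does not know $T$ and
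satisfies
\[
J=O(\Lambda(T_0)^c)\bigl(J^*+f([N])\lfloor T/T_0\rfloor\bigr),
\]
with $c=1$ for submodular costs and $c=2$ for subadditive costs.
\end{corollary}

Thus a small additive cost per round removes the dependence on the horizon.

\begin{proof}
Restart \alg{} every $T_0$ rounds, refreshing all devices at each restart. In
each later block, the benchmark can restore its own cached models in the first
round at cost at most $f([N])$. Apply Theorem~\ref{thm:main} to each block. An
incomplete last block can be padded by repeating its last model. The benchmark
then incurs no further staleness if it refreshes all devices once, and this
cost is absorbed by the additive term when $T\ge T_0$. When $T<T_0$, the proof
of the theorem applies directly with the parameter $b$ chosen for $T_0$, since
it uses only upper bounds on $K$.
\end{proof}

\section{Lower Bounds}

Both proofs give a distribution on paths for which the optimum is at most $4$
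and every deterministic policy has large expected cost. Averaging then gives
the same bound for randomized policies on some fixed path. Paths are padded to
length $T$ with the benchmark's final model, at no cost to the benchmark.

\begin{theorem}[Every cost function]\label{thm:lb1}
For every nonzero $f$, there are pseudometrics on scalar models for which every
randomized policy has ratio $\Omega(\Lambda(T))$.
\end{theorem}

\begin{proof}
Some device $i$ has $f(\{i\})>0$, and by scaling we may take this cost to be
$1$. Let $d_i$ be the usual distance on $\mathbb R$, and let all other $d_{i'}$
vanish. For an integer $h\ge2$, draw independent uniform signs
$\xi_1,\dots,\xi_h$, and put $y_j=2^{-h}\sum_{\ell\le j}\xi_\ell h^{-\ell}$.

The path starts at $0$. It then shows all $2^h$ possible values of $y_h$ in a
fixed order, one per round. For $j=1,\dots,h$, stage $j$ stays at $y_j$ for
$2^hh^j$ rounds.

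The benchmark installs $y_h$ when it is first shown, at cost $1$. Its staleness
is at most $2$ before the stages, at most $1/(h-1)$ in each stage $j<h$, and
zero in stage $h$. Its total cost is at most $4$.

The policy's copy at the start of stage $j$ is independent of $\xi_j$. With
probability at least $1/2$, it is at distance at least $2^{-h}h^{-j}$ from
$y_j$. The policy then pays at least $1$ in that stage, whether or not it
refreshes. Its expected cost is at least $h/2$. The path has length $h^{O(h)}$,
so we can take $h=\Omega(\Lambda(T))$.
\end{proof}

\begin{theorem}[Subadditive costs]\label{thm:lb2}
For every sufficiently large $T$, there is a system with $N\le T$ devices and a
subadditive cost for which every randomized policy has ratio
$\Omega(\Lambda(T)^2)$.
\end{theorem}

In each stage, many devices drift in the same way. For all but one of them the
drift is permanent. The remaining device later approaches its original model
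without reaching it. A policy that refreshed this device has lost its good copy
and must pay for it in every later stage. The cost function prevents devices
damaged in different stages from sharing a refresh.

\begin{proof}
Let $h\ge2$, $m=h^3$, and $\beta=h^4$. The devices are the words over $[m]$ of
lengths $1,\dots,h$, so $N\le2m^h$. For $z\in[m]^h$, let $z^j$ be its prefix of
length $j$, and define the group
\[
G_z=\{(z^{j-1},c):\ 1\le j\le h,\ c\ne z_j\}.
\]
Let $f(S)$ be the least number of groups that cover $S$. This cost is monotone
and subadditive. No group contains two prefixes of the same word. Indeed, if
$z^\ell\in G_y$, then $y$ and $z$ agree in their first $\ell-1$ letters, and so
$z^j\notin G_y$ for $j<\ell$.

Models are vectors in $\mathbb R^N$, and $d_i$ is the absolute difference in
coordinate $i$. Put $\alpha_j=1/(N\beta^j)$, and draw $z$ uniformly. In round
$1$ the model is zero. In round $2$, each device of length $j$ has coordinate
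$\alpha_j$. Stages $\ell=1,\dots,h$ follow. Stage $\ell$ lasts
$T_\ell=1/(h^2\alpha_\ell)$ rounds, with these coordinates:
\begin{itemize}
\item all $m$ devices $(z^{\ell-1},c)$ have coordinate $\alpha_\ell$;
\item for $j<\ell$, the devices of length $j$ in $G_z$ have coordinate
$\alpha_j$;
\item for $j<\ell$, the device $z^j$ has coordinate $\alpha_\ell$;
\item all other devices have coordinate $0$.
\end{itemize}

The benchmark refreshes $G_z$ in round $2$, at cost $1$. Its staleness in that
round is at most $N\alpha_1\le1$. The devices of length $j$ in $G_z$ are stale
only before stage $j$. Together they incur at most
$m\alpha_j\sum_{\ell<j}T_\ell\le2/h^3$, which sums to at most $1$ over $j$.
Each prefix of $z$ incurs at most $1/h^2$ per stage, for a total of at most
$1$. The optimum is therefore at most $4$.

Now fix a deterministic policy. At the end of stage $j$, each device
$(z^{j-1},c)$ holds the value $0$ or $\alpha_j$ in its own coordinate. Let
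$p_j$ be the fraction that hold $\alpha_j$. The others held $0$ throughout the
stage, so they incurred staleness
\[
(1-p_j)m\alpha_jT_j=(1-p_j)h .
\]
The path through stage $j$ is independent of $z_j$. Conditional on that path,
device $z^j$ therefore holds $\alpha_j$ with probability $p_j$.

Suppose that it does. It then starts each stage $\ell>j$ holding a value of at
least $\alpha_{\ell-1}$. In that stage it is either refreshed or incurs
staleness at least
\[
(\alpha_{\ell-1}-\alpha_\ell)T_\ell=(\beta-1)/h^2\ge1 .
\]
A refresh set costs at least the number of prefixes of $z$ that it contains.
All these charges can therefore be added, and
\[
\mathbb E[J]\ge\sum_{j=1}^h\mathbb E\bigl[(1-p_j)h+p_j(h-j)\bigr]
\ge\frac{h(h-1)}2 .
\]
Both $N$ and the path length are $h^{O(h)}$, so we can take
$h=\Omega(\Lambda(T))$.
\end{proof}

\section{Conclusion}

The optimal competitive ratio for coordinated model synchronization is
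$\Theta(\log T/\log\log T)$ for submodular refresh costs. For general
subadditive costs it is of the order of the square of this quantity. The
policies need only distances between published models, with no variation
budget, labels, or rewards.

The guarantees are asymptotic, and the constants in our analysis are large. The
subadditive variant also solves its selection problem exactly, which can be
NP-hard. Open directions include smaller constants, efficient policies for
multicast in general graphs, and the optimal subadditive ratio when the server
may resend earlier models.

\begin{thebibliography}{99}
\bibitem{ahmadian} S. Ahmadian, S. Chawla, R. Kumar, M. Purohit, and S. Zhang.
Multi-level aggregation via dual fitting: An $O(D)$-competitive algorithm.
arXiv:2608.04258, 2026.
\bibitem{iluz} Y. Azar and L. Iluz. Beyond monotone delays for multi-level
aggregation. arXiv:2607.04317, 2026.
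\bibitem{at} Y. Azar and N. Touitou. Beyond tree embeddings: A deterministic
framework for network design with deadlines or delay. FOCS, 2020.
\bibitem{mla} M. Bienkowski et al. Online algorithms for multi-level
aggregation. ESA, 2016. arXiv:1507.02378.
\bibitem{line} M. Bienkowski, M. B\"ohm, Y. Disser, J. Sgall, and L. Thelen.
Tight bounds for non-clairvoyant service with delay on the line.
arXiv:2612.26361, 2026.
\bibitem{bs} M. Bienkowski and S. Schmid. Online function tracking with
generalized penalties. SWAT, 2010.
\bibitem{bo} T. Bosman and N. Olver. Improved approximation algorithms for
inventory problems. IPCO, 2020.
\bibitem{ezra} T. Ezra, S. Leonardi, M. Paw{\l}owski, M. Russo, and S. W.
Umboh. Universal optimization for non-clairvoyant subadditive joint
replenishment. Algorithmica 88(3), 2026.
\bibitem{fotakis} D. Fotakis. On the competitive ratio for online facility
location. Algorithmica 50(1), 2008.
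\bibitem{gls} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver. The ellipsoid
method and its consequences in combinatorial optimization. Combinatorica 1(2),
1981.
\bibitem{le} N. M. Le, S. W. Umboh, and N. Xie. The power of clairvoyance for
multi-level aggregation and set cover with delay. SODA, 2023.
\bibitem{usami} H. Usami. The cost of missed states: Online tracking with
current-observation resets. arXiv:2610.30505, 2026.
\bibitem{wan} H. Wan, S. Hosseinalipour, J. Chakareski, and M. Shi. Fresh
enough to decide: Age of Intelligence for cost-aware model synchronization in
dynamic IoT systems. MobiHoc, 2026. arXiv:2611.09935.
\bibitem{yi} K. Yi and Q. Zhang. Multi-dimensional online tracking. SODA, 2009.
\end{thebibliography}

\end{document}
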